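# Using Triplet Matching to Combine a Small Trial with a Large Observational Study: Loss of Overlap and Lower Bounds for Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching offers a transparent way to combine a randomized controlled trial (RCT) with an observational study (OS). In the triplet design of Yu, Karmakar, Vandeleest and Schwarz, $k$ RCT units are copied and matched to $n$ OS treated units and to OS controls. This paper shows that the two-step form of this design limits every analysis of the matched sample, even without hidden bias or generalizability bias. We consider $d$ covariates with continuous positive densities on a cube, and a propensity score $\pi<1/2$. Suppose distances are squared and the RCT is a small sample from a bounded density, and that either the OS covariates are uniform or the copied RCT converges to the treated population. Then the fraction of that population with a matched control nearby converges to $E[\max\{\pi/(1-\pi),2^{-d}\}\mid Z=1]$. Consequently, over control responses of Hölder smoothness $s$, no uniformly valid confidence interval has length of smaller order than $k^{-1/2-s/d}$, up to logarithms of $k$. In a uniform example with $d\le3$, the OS estimate inherits half of the RCT's chance imbalance, and the coverage of the OS and combined intervals tends to zero. With unsquared distances, $d\ge2$ and a fixed RCT, no estimator is uniformly faster by a power of $n$ than $n^{-(2s+2)/(4s+d+3)}$. Matching the controls to the treated units alone restores overlap.

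*Keywords:* Causal inference, data integration, matching, minimax lower bound, optimal transport, overlap.

## 1 Introduction

### 1.1 Matching and two data sources

An RCT protects against confounding but is often small. An OS is often large, but its treatments were not randomized. A method that combines them should retain the protection of the first and the precision of the second. When the method begins with matching, this raises a question about the design itself: how much of the information in the OS is still present in the matched sample?

For two groups, much is known. Abadie and Imbens (2006, 2011) quantified the bias from inexact matches and corrected it by regression. Guo and Rothenhäusler (2023) and Jin (2026) studied when the imbalance left by pair matching invalidates inference. Closest to our work, Sävje (2022) showed that matching without replacement is generally inconsistent when the propensity score exceeds one half somewhere, because controls then run out. These results suggest that a large OS with a surplus of controls everywhere will yield a well-matched sample.

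We show that this fails when a small third group is matched at the same time. The matched controls withdraw from part of the covariate space, although unused controls are available there. We compute the size of that part and derive lower bounds that hold for every estimator based on the matched sample, including regression-adjusted estimators. To our knowledge, neither the loss of overlap nor such bounds have been established before.

Several ideas are borrowed. The geometry uses power diagrams (Aurenhammer et al., 1998), monotonicity (Minty, 1962) and displacement interpolation (McCann, 1997). The two cases in our overlap formula mirror the structure of Wasserstein projections under a density constraint (De Philippis et al., 2016). The random-bump argument is due to Bakhvalov (1959), and the use of short augmenting paths in expanding graphs follows Motwani (1994). Khan and Tamer (2010) showed that weak overlap in a population can preclude root-$n$ estimation. Here the population has good overlap and the design removes it.

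### 1.2 Triplet matching: A small trial and many copies

Yu et al. (2024) combine an RCT of 18 primates with 591 observational records. They copy each RCT unit in proportion to a generalization score. They then form triplets of an OS treated unit, an RCT copy and an OS control, using a modification of the algorithm of Karmakar et al. (2019). The OS pairs are analyzed under a bound $\Gamma$ on hidden bias, the RCT is analyzed under a bound $\Delta$ on generalizability bias, and the two $p$-values are combined by Fisher's method.

Their theory treats the OS pairs as exactly matched. We examine whether the design can approach this ideal as the OS grows, in the favorable case $\Gamma=1$ and $\Delta=0$. The article does not specify its distance or its modification of the algorithm. We therefore study the two-step algorithm with both squared and unsquared distances, and also the exact minimizer of the squared objective.

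## 2 Notation and Framework

Let the common support be $\mathcal X=[0,1]^d$, with no external support. The OS has $n$ treated units with covariates $t_1,\dots,t_n$, and $N$ controls. The RCT units have distinct covariates $r_1,\dots,r_k\in\mathcal X$, where $k$ may depend on $n$. Limits are taken as $n\to\infty$ with $d$ fixed. The estimand is the average effect on the OS treated population, $\beta^\star=E\{Y(1)-Y(0)\mid Z=1\}$.

**Assumption 1.** *The treated and control covariates are independent i.i.d. samples from continuous positive densities $f$ and $g$ on $\mathcal X$. Further, $N/n\to\lambda<\infty$, and $\omega(x):=f(x)/\{\lambda g(x)\}<1$ for all $x\in\mathcal X$.*

Here $\omega=\pi/(1-\pi)$ is the odds of treatment, so the assumption excludes the shortage of controls studied by Sävje. We write $F$ for the law with density $f$. The *uniform case* is $f=g=1$, in which $\omega=1/\lambda$.

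**Assumption 2.** *There are sequences $\rho\in(0,1]$ and $L\ge1$ such that, with probability tending to one, no closed ball of radius $\rho$ contains more than $L$ RCT units. The ratio $h:=\rho/L$ satisfies $nh^d/\log n\to\infty$.*

The number $h$ measures the spacing of the RCT. For fixed $k$, take $\rho=1$ and $h=1/k$. Now suppose the RCT is an i.i.d. sample from a bounded density, with $k\to\infty$ and $k\le n^\gamma$ for some $\gamma<1$. Chernoff's bound on a grid of side about $k^{-1/d}$ shows that we may take

$$h=k^{-1/d}/\log k. \tag{1}$$

In all cases, covering $\mathcal X$ by balls of radius $\rho$ gives $k=O(h^{-d})=o(n)$.

Section 3 describes the design and its overlap. Section 4 gives the consequences for inference, and Section 5 gives a remedy. All proofs are in the supplementary materials.

## 3 Design: The Overlap Left by Triplet Matching

### 3.1 The matching algorithm

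RCT unit $j$ is copied $C_j$ times. The $C_j$ may be any functions of the covariates with $n\le\sum_jC_j\le n+k$, which includes the rule of Yu et al. A triplet $(t,r,c)$ costs

$$|t-r|^p+|t-c|^p+|c-r|^p,\qquad p\in\{1,2\},$$

where $|\cdot|$ is the Euclidean norm.

The *two-step design* first pairs the treated units with RCT copies at minimum cost. It then attaches distinct controls to these pairs at minimum total cost (Crama and Spieksma, 1992; Karmakar et al., 2019). The *exact design* minimizes the total cost over both choices at once.

Surplus copies go to imaginary treated units, whose triplets are discarded. These triplets remove at most $k$ controls, which we call *reserved* and allow to be arbitrary. The real triplets are optimal among the remaining units. Controls that are neither matched nor reserved are *free*.

Write the real triplets as $(t_i,r(i),c_i)$, and let $m_i=\{t_i+r(i)\}/2$. For $p=2$, the cost of triplet $i$ is

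$$\tfrac32|t_i-r(i)|^2+2|c_i-m_i|^2. \tag{2}$$

Thus each control is chosen to be near the midpoint $m_i$, rather than near its treated unit.

### 3.2 The limiting overlap

Define the overlap at scale $\delta$ by

$$O_n(\delta)=F\Big\{x:\min_i|x-c_i|\le\delta\Big\}.$$

We use scales that are coarse for the OS and fine for the RCT:

$$n\delta^d/\log n\to\infty,\qquad \delta/h\to0. \tag{3}$$

At these scales, the full control sample covers all of $\mathcal X$ with probability tending to one.

**Theorem 1.** *Let $p=2$, and suppose Assumptions 1 and 2 and condition (3) hold.*

*(a) Consider the two-step design. Suppose either that we are in the uniform case, or that $n^{-1}\sum_i|t_i-r(i)|^2\to0$ in probability. Then, in probability,*

$$O_n(\delta)\to\int\max\{\omega(x),2^{-d}\}\,dF(x)<1.$$

*(b) For the exact design in the uniform case, $O_n(\delta)\le1/\lambda+(2/3)^d+o_p(1)$.*

The second alternative in (a) says that the copied RCT comes to represent the treated population, which is the purpose of copying. With five covariates and a constant propensity score of 0.12, the limit is about 14%. Enlarging the control reservoir lowers the overlap until it reaches $2^{-d}$. By (b), exact optimization also loses overlap, in every dimension, when $\lambda>3$.

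### 3.3 Illustration of the loss of overlap

Take the uniform case with $d=1$ and $\lambda>2$. Let two equally copied RCT units lie at $1/4$ and $3/4$. In large samples, treated units below $1/2$ are paired with the first and the others with the second. The midpoints, and hence the matched controls, fill

$$[1/8,3/8]\cup[5/8,7/8].$$

Half of the treated population lies outside this set. All three groups have limiting mean $1/2$, so standardized mean differences do not detect the problem. If $Y(1)=Y(0)=\cos(4\pi X)$, the mean pair difference converges to $2/\pi$, although the treatment has no effect.

## 4 Inference: Lower Bounds for the Matched Sample

### 4.1 A lower bound for every analysis

Consider the outcome model

$$Y(0)=\mu(X)+\xi,\qquad Y(1)=\xi,\qquad \mu\in\mathcal H^s. \tag{4}$$

The errors $\xi$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of all covariates and treatments. The class $\mathcal H^s$ is the unit Hölder ball of order $s>0$. There is no hidden bias, the effect is a function of $X$, and $\beta^\star=-\int\mu\,dF$.

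A *matched-sample interval* $\widehat I$ may use all covariates and treatments, all RCT outcomes, all OS treated outcomes, and the outcomes of the matched controls. It may also use $f$, $g$, $\sigma$ and the true scores. Call a sequence of lengths $\ell_n$ *unattainable* if every such interval satisfies

$$\inf_{\mu\in\mathcal H^s}\Pr{}_\mu\big(\beta^\star\in\widehat I,\ \operatorname{length}(\widehat I)\le\ell_n\big)\to0.$$

In particular, no estimator then has error at most $\ell_n$ with probability uniformly bounded away from zero.

**Theorem 2.** *Let $p=2$, and suppose Assumptions 1 and 2 hold. Consider the two-step design under either condition of Theorem 1(a), or the exact design in the uniform case with $1/\lambda+(2/3)^d<1$.*

*(a) Every sequence $\ell_n=o(h^{s+d/2})$ is unattainable.*

*(b) Suppose a matched-sample interval $\widehat I$ has coverage at least $1-\alpha$ conditionally on every covariate configuration, for all $\mu\in\mathcal H^s$. Then, for every $\ell_n=o(h^s)$,*

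$$\liminf_n\Pr{}_{\mu=0}\{\operatorname{length}(\widehat I)>\ell_n\}\ge1-2\alpha.$$

Under (1), the two bounds are $k^{-1/2-s/d}$ and $k^{-s/d}$, up to logarithms of $k$. Neither improves with $n$. Root-$n$ inference is therefore impossible when $k\le n^\gamma$ with $\gamma<d/(d+2s)$. For fixed $k$ in the uniform case, no uniformly consistent estimator exists at any smoothness $s$.

The design causes this loss. In the uniform case, comparing the treated units with $n$ randomly chosen controls gives an unbiased estimator with variance $O(1/n)$ throughout (4).

### 4.2 Inference from the OS and the combined analysis

Theorem 2 concerns the worst case and allows the effect to vary. The intervals of Yu et al. can also fail for a single smooth outcome with no treatment effect.

Let $\widehat\beta$ be the mean treated-minus-control difference in the OS pairs. At $\Gamma=1$, their OS interval is the usual paired interval around $\widehat\beta$. Put

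$$\varepsilon_q=q^{-1/2}\ \ (d=1),\qquad \varepsilon_q=(\log q)^{3/4}q^{-1/2}\ \ (d=2),\qquad \varepsilon_q=(\log q/q)^{1/d}\ \ (d\ge3).$$

**Theorem 3.** *Let $p=2$, and consider either design under Assumption 1 in the uniform case. Let the RCT be an independent i.i.d. uniform sample with $k\to\infty$, and let $C_j=n/k$ be an integer. Suppose $Y(1)=Y(0)=\mu(X)+\xi$, where $\mu\in C^2(\mathcal X)$ is nonconstant and has zero normal derivative on each face of $\mathcal X$. Then*

$$\widehat\beta=\frac12\Big\{\frac1n\sum_i\mu(t_i)-\frac1k\sum_j\mu(r_j)\Big\}+O_p\big(n^{-1/2}+\varepsilon_k^2+\sqrt{\varepsilon_k\varepsilon_n}\big). \tag{5}$$

*Suppose in addition that $d=1$ and $k=o(n)$, or $d=2$ and $k=o(n/\log^3n)$, or $d=3$ and $k=o(\sqrt n/\log n)$. Then*

$$\sqrt k\,\widehat\beta\ \Rightarrow\ N\big(0,\tfrac14\operatorname{Var}\mu(X)\big).$$

*Moreover, at any fixed level, the OS interval with $\Gamma=1$ has coverage tending to zero. So does the two-sided interval obtained by combining its $p$-values with any RCT $p$-values by Fisher's method.*

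Here $C_j=n/k$ is the rule of Yu et al. with the true generalization score, and $\mu(x)=\cos(2\pi x_1)$ is an admissible outcome. The OS estimate has an error of order $k^{-1/2}$ but reports a standard error of order $n^{-1/2}$. This does not contradict a theorem that assumes exact matches. It shows that the design does not supply a good enough approximation to them.

The proof also shows that the matched controls are within Wasserstein-1 distance $D=O_p(\varepsilon_k)$ of $F$. For $s\le1$, the interval $\widehat\beta\pm(D^s+z_{1-\alpha/2}\,\sigma\sqrt{2/n})$ is conditionally valid in (4). So, for this sampling scheme, Theorem 2(b) is sharp up to logarithms when $s\le1$ and $d\ge2$.

### 4.3 Inference with unsquared distances

For $p=1$, every point on the segment from $t_i$ to $r(i)$ is an equally good position for the control, including $t_i$ itself. One might therefore expect the problem to disappear. However, the nearly optimal positions form a thin ellipsoid around the segment, and little of its volume lies near $t_i$.

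**Theorem 4.** *Let $p=1$ and $d\ge2$, and consider the two-step design under Assumption 1. Let $r_1,\dots,r_k$ be fixed interior points of $\mathcal X$, each paired with at least $q_0n$ treated units for some constant $q_0>0$.*

*(a) In model (4), the length $n^{-\gamma}$ is unattainable whenever*

$$\gamma>\frac{2s+2}{4s+d+3}.$$

*(b) There is a Lipschitz function $\mu$ such that $\widehat\beta$ is inconsistent when $Y(1)=Y(0)=\mu(X)+\xi$.*

The threshold in (a) is below $1/2$ for every $s$. It equals $1/3$ for Lipschitz responses and five covariates.

## 5 Implications for the Combined Design

Call a design *treated-centered* if it pairs treated units optimally with RCT copies and, separately, pairs treated units optimally with controls. The weights $C_j$ are unchanged, and the OS pairs are those of ordinary pair matching.

**Proposition 1.** *Let $p=2$ and $\sum_jC_j=n$, and suppose Assumption 1 holds.*

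*(a) If $n\delta^d/\log n\to\infty$, the treated-centered design has $O_n(\delta)=1$ with probability tending to one.*

*(b) Consider the uniform case with $\lambda>2^d$ and fixed RCT covariates. The treated-centered design costs $4/3+o_p(1)$ times the minimum. Every design whose matched controls converge in empirical distribution to $F$, in probability, costs at least $4/3-o_p(1)$ times the minimum.*

In the setting of (b), $4/3$ is thus the exact limit on useful improvement of the matching algorithm. An algorithm with a smaller limiting ratio must leave the OS comparison unbalanced.

Our results are asymptotic, and we draw no conclusion about the primate analysis. The lower bounds do not cover analyses that also use the outcomes of unmatched controls. We have not shown that the exponents in Theorems 2(a) and 4(a) are attained.

# Supplementary Materials

## S1 Auxiliary facts

The letter $K$ denotes a positive constant that does not depend on $n$ and may change between lines. For $A\subset\mathbb R^d$, let $|A|$ be its volume and $A^b$ its closed $b$-neighborhood. Let $A^{-b}$ be the set of centers of closed $b$-balls contained in $A$.

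**Grid counts.** A *fine grid* partitions $\mathcal X$ into congruent cubes of diameter $\epsilon\to0$, with $n\epsilon^d/\log n\to\infty$. By Chernoff's bound, with probability tending to one and uniformly over cubes $Q$ and points $x\in Q$,

$$\#\{\text{treated in }Q\}=(1+o(1))\,nf(x)|Q|,\qquad \#\{\text{controls in }Q\}=(1+o(1))\,n\lambda g(x)|Q|. \tag{S1}$$

**Cells.** Suppose points $x_i$ are assigned to sites $r_j$, and no permutation of the assignment lowers the sum of $p$th powers of the distances. By linear programming duality, there are weights $w_j$ such that every point assigned to $r_j$ lies in

$$V_j=\{x\in\mathcal X:|x-r_j|^p-w_j\le|x-r_l|^p-w_l\text{ for all }l\}. \tag{S2}$$

Unused sites are omitted. For $p=2$, the $V_j$ are convex polytopes that tile $\mathcal X$, and the interior of one meets no other.

**Lemma S1.** *Let $p=2$, $\theta\in\{1/2,2/3\}$ and $M_j=\theta V_j+(1-\theta)r_j$. The $M_j$ are disjoint, with total volume $\theta^d$. If no closed ball of radius $\rho\le1$ contains more than $L$ sites, then for $b\le\rho/6$,*

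$$\sum_j|M_j^b\setminus M_j^{-b}|\le12(4/3)^d\,bL/\rho.$$

*Proof.* For $x\in V_j$ and $y\in V_l$, adding the two inequalities in (S2) gives $(x-y)\cdot(r_j-r_l)\ge0$. Projecting on $r_j-r_l$ then gives $\operatorname{dist}(M_j,M_l)\ge|r_j-r_l|/3$. This proves disjointness, and the volume follows by scaling.

It also shows that no point lies in more than $L$ of the sets $M_j^{\rho/6}$. Hence $\sum_j|M_j^{\rho/6}|\le L(4/3)^d$. By Steiner's formula, $|M_j^b\setminus M_j|$ is a polynomial in $b$ with nonnegative coefficients and no constant term. It is therefore at most $(6b/\rho)|M_j^{\rho/6}|$.

Finally, $|M_j\setminus M_j^{-b}|$ is at most $b$ times the surface area of $M_j$, which is the linear term of that polynomial. Q.E.D.

**Kneser's inequality** (Kneser, 1951). For a finite set $P$ and $\tau\ge1$,

$$|P^{\tau b}|\le\tau^d|P^b|. \tag{S3}$$

Indeed, within the Voronoi cell of $z\in P$, contraction toward $z$ by the factor $1/\tau$ maps $P^{\tau b}$ into $P^b$.

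## S2 Proofs of the technical results

### S2.1 Proof of Theorem 1

Let $\mathcal C$ and $U$ be the sets of matched and free controls. Choose a fine grid with $\epsilon=o(\delta)$, and work on the events in (S1) and Assumption 2. By (2) and optimality,

$$|c_i-m_i|\le\operatorname{dist}(m_i,U). \tag{S4}$$

For the two-step design, apply (S2) to the $t_i$ and take $\theta=1/2$. Then $m_i\in M_j$ when $r(i)=r_j$.

For the exact design, the cost of triplet $i$ also equals $\frac32|t_i-c_i|^2+2|x_i-r(i)|^2$, where $x_i=(t_i+c_i)/2$. Apply (S2) to the $x_i$ and take $\theta=2/3$. Then $\{t_i+c_i+r(i)\}/3\in M_j$, and this point is at distance $\frac23|c_i-m_i|$ from $c_i$.

In both designs, therefore, $c_i$ is within $|c_i-m_i|$ of $\bigcup_jM_j$.

*Step 1: Choice of scales.* Put $b=\sqrt{\delta h}$, and choose integers $J\to\infty$ with $4^J\delta=o(b)$. For $a=4\delta,4^2\delta,\dots,4^J\delta$, the sets $U^{2a}\setminus U^{a/2}$ are disjoint and lie in $[-1,2]^d$. Fix one such $a$ with

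$$|U^{2a}\setminus U^{a/2}|\le3^d/J. \tag{S5}$$

Let $A=\mathcal X\setminus U^{2a}$.

*Step 2: Location of the matched controls.* If $|c_i-m_i|\le b$, the $\delta$-ball around $c_i$ lies in $\bigcup_jM_j^{2b}$.

Otherwise, let $z_i$ be the point of the segment $[m_i,c_i]$ at distance $b$ from $c_i$. By (S4), $\operatorname{dist}(z_i,U)\ge b$. Let $P$ be the set of these $z_i$. The $\delta$-balls around the corresponding controls lie in $P^{b+\delta}$, while $P^{b-3a}\cap\mathcal X\subset A$. By (S3), $|P^{b+\delta}\setminus P^{b-3a}|=o(1)$. Hence, apart from a set of volume $o(1)$,

$$\mathcal C^\delta\cap\mathcal X\subset A\cup\bigcup_jM_j^{2b}. \tag{S6}$$

*Step 3: The size of $A$.* Let $I=\{i:\operatorname{dist}(c_i,U)>2a-\epsilon\}$. A control in a cube meeting $A$ is more than $2a-\epsilon$ from $U$. So it is reserved, or it equals $c_i$ for some $i\in I$. Since $k=o(n)$, (S1) gives

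$$F(A)\le n^{-1}\sum_{i\in I}\omega(c_i)+o(1). \tag{S7}$$

In the uniform case, this is at most $1/\lambda+o(1)$. Together with (S6) and Lemma S1, this proves (b).

*Step 4: Preparation for (a).* Under the second alternative in (a), we first show that the triplets shrink. Since $\max\omega<1$, all but $k$ treated units can be given distinct unreserved controls in their own cubes. Comparison with such an assignment gives $n^{-1}\sum_i|c_i-m_i|^2=o_p(1)$.

By uniform continuity, we may then replace $c_i$ and $m_i$ by $t_i$ in averages of fixed continuous functions, at a cost of $o_p(1)$. In the uniform case, the functions to which we apply this replacement are constant.

Call a grid cube $Q$ *inner* if it lies in the interior of some $V_j$, and write $Q'=(Q+r_j)/2$ for its image. Treated units in $Q$ are paired with $r_j$, so their midpoints lie in $Q'$. The images have disjoint interiors and cover $\bigcup_jM_j^{-\epsilon}$. By Lemma S1, the inner cubes have total volume $1-o(1)$.

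For a fixed continuous function $\chi$, (S1) gives, uniformly over families $\mathcal Q$ of inner cubes,

$$\sum_{Q\in\mathcal Q}\int_{Q'}\chi\,dF=\frac{2^{-d}}n\sum_{i:\,t_i\in\bigcup\mathcal Q}\chi(m_i)\frac{f(m_i)}{f(t_i)}+o(1). \tag{S8}$$

*Step 5: Upper bound.* Let $B=U^{a/2}\cap\bigcup_jM_j^{-\epsilon}$. By (S5), (S6) and Lemma S1,

$$O_n(\delta)\le F(A)+F(B)+o(1).$$

Suppose $t_i$ lies in an inner cube whose image meets $B$. Then $\operatorname{dist}(m_i,U)\le(a+\epsilon)/2$. By (S4), $\operatorname{dist}(c_i,U)\le a+\epsilon\le2a-\epsilon$, so $i\notin I$.

Thus (S8) with $\chi=1$ gives $F(B)\le2^{-d}\#I^c/n+o_p(1)$. Adding (S7),

$$O_n(\delta)\le\frac1n\sum_i\max\{\omega(c_i),2^{-d}\}+o_p(1)=\int\max\{\omega,2^{-d}\}\,dF+o_p(1).$$

*Step 6: Lower bound.* Fix a continuous $\chi:\mathcal X\to[0,1]$, constant in the uniform case. Every cube containing a matched control lies in $\mathcal C^\delta$. So (S1) gives

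$$\int_{\mathcal C^\delta}\chi\,dF\ge\frac1n\sum_i\chi(c_i)\omega(c_i)-o(1)=\int\chi\omega\,dF-o_p(1).$$

Next, each image $Q'$ contains a midpoint, and some control lies within $\epsilon$ of that midpoint. Unless this control is reserved, (S4) shows that a matched control also lies within $\epsilon$ of the midpoint. In that case $Q'\subset\mathcal C^\delta$. The other images lie within $2\epsilon$ of reserved controls, so their total volume is $O(k\epsilon^d)=o(1)$. By (S8),

$$\int_{\mathcal C^\delta}(1-\chi)\,dF\ge2^{-d}\int(1-\chi)\,dF-o_p(1).$$

Add the last two displays, and let $\chi$ approximate the indicator of $\{\omega>2^{-d}\}$ in $L^1(F)$. Q.E.D.

### S2.2 Proof of Theorem 2

Let $\delta/h\to0$ slowly, with $1/\delta$ an integer. We can arrange that (3) holds, and that $\ell_n=o(\delta^{s+d/2})$ in part (a) or $\ell_n=o(\delta^s)$ in part (b).

Partition $\mathcal X$ into cubes of side $\delta$. Call a cube *empty* if it contains no matched control and no RCT unit. Apply Theorem 1 at scale $\sqrt d\,\delta$, and note that $k\delta^d\to0$. With probability tending to one, the number $E$ of empty cubes is then at least $\delta^{-d}/K$.

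Choose a nonzero smooth function $\varphi\ge0$ with compact support in $(0,1)^d$, and let $\varphi_Q$ be its translate and dilate onto $Q$. If $\varphi$ is small enough, then

$$\mu_\zeta=\delta^s\sum_Q\zeta_Q\varphi_Q\in\mathcal H^s\quad\text{whenever all }|\zeta_Q|\le1.$$

The corresponding estimand is $\beta^\star=-\sum_Q\zeta_Qb_Q$, where $b_Q=\delta^s\int\varphi_Q\,dF\ge\delta^{s+d}/K$.

(a) Give the $\zeta_Q$ independent fair signs. The observed data do not involve the signs of empty cubes. Conditionally on the data and the other signs, those $E$ signs remain independent and fair.

By the inequality of Erdős (1945), a sum of $E$ such signs with coefficients at least $b_0$ falls in a given interval of length $b_0$ with probability at most $E^{-1/2}$. Hence, averaged over $\zeta$, the probability that $\widehat I$ contains $\beta^\star$ and has length at most $\ell_n$ is at most

$$K\delta^{d/2}(1+\ell_n\delta^{-s-d})+o(1)\to0.$$

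The infimum over $\mu$ is no larger than this average.

(b) Fix a covariate configuration with $E\ge\delta^{-d}/K$. Put $\zeta_Q=1$ on empty cubes and $\zeta_Q=0$ elsewhere. The conditional law of the data is the same under $\mu_\zeta$ as under $\mu=0$. The two estimands differ by at least $\delta^s/K$, which eventually exceeds $\ell_n$. The interval contains both with conditional probability at least $1-2\alpha$. Q.E.D.

### S2.3 Proof of Theorem 3

The $\infty$-Wasserstein distance between two laws is the least $\epsilon$ for which they can be coupled within distance $\epsilon$ almost surely. For $q$ i.i.d. uniform points, the distance between their empirical law and the uniform law is $O_p(\varepsilon_q)$. For $d\ge2$, this is Theorem 1.1 of García Trillos and Slepčev (2015). For $d=1$, it follows from the Kolmogorov–Smirnov bound.

Let $\epsilon$ be the larger of these distances for the treated and control samples. Let $w$ be $\epsilon$ plus the distance for the RCT. Then $\epsilon=O_p(\varepsilon_n)$ and $w=O_p(\varepsilon_k)$. Fix the corresponding couplings.

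To *spread* a sample point, draw the uniform point from its conditional law given that sample point. To *round* a point of $\mathcal X$, draw a control from its conditional law given that point. Each operation moves a point by at most $\epsilon$.

*Step 1: A comparison principle.* In either design, the controls minimize $H=n^{-1}\sum_i|c_i-m_i|^2$ given the midpoints.

Let $(i,y)$ be any random pair with $i$ uniform on $\{1,\dots,n\}$ and with $y$ having density at most $N/n$. Rounding $y$ gives a control $\tilde y$, and selects each control with probability at most $1/n$. This defines a fractional assignment. Since the assignment polytope is integral,

$$H\le E|\tilde y-m_i|^2. \tag{S9}$$

Let $y_0$ be the spread of $t_i$, which has density 1. For the two-step design, $n^{-1}\sum_i|t_i-r(i)|^2\le w^2$, so (S9) gives $H\le Kw^2$. The exact design has no larger total cost. By (2), both designs therefore satisfy

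$$n^{-1}\sum_i|t_i-r(i)|^2+H+E|\tilde y_0-m_i|^2\le Kw^2. \tag{S10}$$

*Step 2: A first-order condition.* Put $S=n^{-1}\sum_i\nabla\mu(c_i)\cdot(c_i-m_i)$. Let $y_1$ be the spread of $c_i$, which has density at most $N/n$.

The boundary condition gives $|\partial_l\mu(x)|\le K\min(x_l,1-x_l)$. So, for small $|\eta|$, the map $x\mapsto x+\eta\nabla\mu(x)$ sends $\mathcal X$ injectively into itself, with Jacobian at least $1-K|\eta|$. Hence $y_1+\eta\nabla\mu(y_1)$ has density at most $(1+K|\eta|)N/n$.

Replace this point by $y_0$ with probability $\nu=K'|\eta|$. Since $N/n\to\lambda>1$, a large enough constant $K'$ brings the density back to at most $N/n$. When no replacement occurs, the rounded point is $c_i+\eta\nabla\mu(c_i)+O(\epsilon)$. Thus (S9) and (S10) give

$$H\le(1-\nu)\{H+2\eta S+K(\eta^2+\epsilon w)\}+\nu Kw^2.$$

It follows that $-2\eta S\le K(\eta^2+\epsilon w+|\eta|w^2)$. Taking $\eta=\pm\sqrt{\epsilon w}$, which is small with probability tending to one, gives

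$$|S|\le K(\sqrt{\epsilon w}+w^2).$$

*Step 3: Conclusion.* By Taylor's theorem and (S10),

$$\frac1n\sum_i\mu(c_i)=\frac1n\sum_i\mu(m_i)+S+O(w^2)=\frac1{2n}\sum_i\mu(t_i)+\frac1{2k}\sum_j\mu(r_j)+S+O(w^2).$$

The outcome errors contribute $O_p(n^{-1/2})$ to $\widehat\beta$, which proves (5). Under each growth condition, the remainder in (5) is $o_p(k^{-1/2})$ and $k=o(n)$. The central limit theorem for $k^{-1}\sum_j\mu(r_j)$ gives the normal limit.

The paired standard error is $O_p(n^{-1/2})$, so the absolute paired statistic at $\beta^\star=0$ diverges in probability. The smaller one-sided OS $p$-value therefore tends to zero, as does its product with any RCT $p$-value. Since the OS $p$-values are continuous and monotone in the hypothesized effect, both intervals exclude zero with probability tending to one. Q.E.D.

### S2.4 Proof of Theorem 4

Define the excess

$$e(t,r,u)=|t-u|+|u-r|-|t-r|\ge0,$$

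and put $e_i=e(t_i,r(i),c_i)$. The second step of the design minimizes $\sum_ie_i$. Statements in Steps 1–3 hold with probability tending to one.

*Step 1: The cells.* Apply (S2) to the treated units, and put $\phi_j(x)=|x-r_j|-w_j$. For $j\ne l$, let $D_{jl}(x)=|x-r_j|-|x-r_l|$. Since $d\ge2$, its level sets have volume zero.

At least $q_0n$ treated units satisfy $D_{jl}\le w_j-w_l$, and at least $q_0n$ satisfy the reverse inequality. Also $|D_{jl}|\le|r_j-r_l|$. By the law of large numbers, there is a constant $g_0>0$ such that

$$|w_j-w_l|\le|r_j-r_l|-g_0\qquad(j\ne l). \tag{S11}$$

In particular, $\operatorname{dist}(V_j,r_l)\ge g_0/2$. Fix $a_0>0$ such that $4a_0\le g_0/2$ and every $r_j$ is at least $4a_0$ from $\partial\mathcal X$.

*Step 2: Augmenting paths.* Suppose treated units have lists of unreserved controls, each with excess at most $\epsilon$ for that unit. Suppose also that the lists of any set $S$ of treated units contain at least $\kappa\,\#S$ distinct controls, for a constant $\kappa>1$.

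Start from $S_0=\{i\}$. If the lists of $S_q$ contain no free control, let $S_{q+1}$ be the treated units matched to the controls on those lists. Then $\#S_q\ge\kappa^q$, so a free control is reached within $K\log n$ steps.

Along a shortest chain from $i$ to that control, give each treated unit the next control in the chain. This is a feasible reassignment. Optimality and the nonnegativity of the excess imply

$$e_i\le K\epsilon\log n. \tag{S12}$$

Only the units reached in these $K\log n$ steps need to have lists.

First use a fine grid of diameter of order $(\log^2n/n)^{1/d}$, and list the unreserved controls in the treated unit's own cube. The required expansion follows from (S1) and $\max\omega<1$. Since $e(t,r,u)\le2|t-u|$,

$$\max_ie_i\le K(\log^2n/n)^{1/d}\log n. \tag{S13}$$

*Step 3: A sharper bound.* Put $b=\log^{-2}n$ and $v=(\log^4n/n)^{1/(d-1)}$, and write $\theta_j(x)=(x-r_j)/|x-r_j|$. Consider a treated unit $t$ paired with $r_j$, with $|t-r_j|\ge a_0$. Its new list consists of the unreserved controls in

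$$T_j(t)=\{u:\ b\le|t-r_j|-|u-r_j|\le2b,\ \ |\theta_j(u)-\theta_j(t)|\le v\}.$$

For $u\in T_j(t)$, put $a=|t-r_j|-|u-r_j|$. Then $|t-u|^2\le a^2+dv^2$, so $e(t,r_j,u)\le dv^2/(2b)$. Also, $u$ is within $\sqrt d\,v$ of $t-a\theta_j(t)$. Since $v=o(b)$ and $r_j$ is interior, $T_j(t)\subset\mathcal X$ for large $n$.

We claim that $\phi_j(u)<\phi_l(u)$ for all $l\ne j$. Put $\psi=|\theta_l(t)-\theta_j(t)|$. Convexity of $\phi_l$ gives

$$\phi_l(u)-\phi_j(u)\ge\phi_l(t)-\phi_j(t)+b\psi^2/2-2\sqrt d\,v.$$

Moreover, $|r_j-r_l|\le|D_{jl}(t)|+\sqrt d\,\psi$. Together with (S11) and $t\in V_j$, this gives

$$\phi_l(t)-\phi_j(t)\ge\max(0,g_0-\sqrt d\,\psi).$$

The claim follows because $v=o(b)$. Thus $T_j(t)\subset V_j$, and all treated units that list a given control are paired with the same site.

We now check expansion. In polar coordinates around $r_j$, the set $T_j(t)$ has volume of order $bv^{d-1}=\log^2n/n$. For $u\in T_j(t)$, the set $\{t':u\in T_j(t')\}$ has volume $(1+o(1))|T_j(t)|$. Chernoff's bound and a union bound over units and sites give two uniform estimates:

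- the list of $t$ has $(1+o(1))Ng(t)|T_j(t)|$ members;
- each member $u$ appears on at most $(1+o(1))nf(u)|T_j(t)|$ lists.

Let every treated unit with a list divide one unit of mass equally over that list. A control $u$ receives at most $\omega(u)+o(1)\le1/\kappa$, for some $\kappa>1$. This proves expansion.

It remains to show that the search of Step 2 reaches only units that have lists. Start from $i$ with $|t_i-r(i)|\ge2a_0$. A control $u\in T_j(t)$ is at least $\min(|t-r_j|-2b,4a_0)$ from every site. If $u=c_{i'}$, then

$$|t_{i'}-r(i')|\ge|u-r(i')|-e_{i'}.$$

By (S13), the total loss over $K\log n$ steps is $o(1)$. So every unit reached is at least $a_0$ from its site. Applying (S12),

$$e_i\le\bar e:=Kv^2\log^3n\quad\text{whenever }|t_i-r(i)|\ge2a_0. \tag{S14}$$

*Step 4: Proof of (a).* Take $\delta=n^{-\tau}$, where

$$\frac2{4s+d+3}<\tau<\min\Big\{\frac\gamma{s+1},\frac2{d-1}\Big\}.$$

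Eventually $\bar e\le\delta\le a_0$. Let $G=\{x\in\mathcal X:x_1\le\delta\}$. If $c_i\in G$, then $|c_i-r(i)|\ge3a_0$. So (S13) and (S14) give $e_i\le\bar e$.

Fix $u\in G$ and a site $r=r_j$. We bound the volume of the points $t\in\mathcal X$ with $e(t,r,u)\le\bar e$. Put $z=t-u$ and $\theta=\theta_j(u)$. The identity

$$(|u-r|+|z|)^2-|t-r|^2=2|u-r|(|z|-z\cdot\theta)$$

gives $|z|-z\cdot\theta\le K\bar e$. Hence $\big|z-|z|\theta\big|^2\le K\bar e|z|$.

The first coordinate of $\theta$ is at most $-3a_0/\sqrt d$, whereas that of $z$ is at least $-\delta$. Therefore $|z|\le K\delta$, and $z$ is within $K\sqrt{\bar e\delta}$ of the line spanned by $\theta$. The volume is at most $K\delta(\bar e\delta)^{(d-1)/2}$.

The expected number of treated–control pairs with the control in $G$ and with excess at most $\bar e$ for some site is thus at most $KnN\delta^2(\bar e\delta)^{(d-1)/2}$. By Markov's inequality,

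$$\#\{i:c_i\in G\}=O_p\big(n\delta^{(d+3)/2}\log^Kn\big).$$

Let $\mu_\delta(x)=\delta^s\varphi(x_1/\delta)\in\mathcal H^s$, where $\varphi\ge0$ is a small nonzero smooth function with compact support in $(0,1)$. Then $\int\mu_\delta\,dF\ge\delta^{s+1}/K$, which is of larger order than $n^{-\gamma}$.

No RCT unit lies in $G$. Given the covariates, the Kullback–Leibler divergence between the data under $\zeta\mu_\delta$, $0\le\zeta\le1$, and under $\mu=0$ is therefore

$$O_p\big(n\delta^{2s+(d+3)/2}\log^Kn\big)=o_p(1).$$

By Pinsker's inequality and bounded convergence, the unconditional total variation distance tends to zero.

Fix an integer $J$, and take $\zeta=1/J,2/J,\dots,1$. Eventually an interval of length at most $n^{-\gamma}$ contains at most one of the $J$ estimands. For one of these functions, the probability that $\widehat I$ is this short and covers is thus at most $1/J+o(1)$. Since $J$ is arbitrary, (a) follows.

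*Step 5: Proof of (b).* We first show that $n^{-1}\sum_i|t_i-c_i|$ does not tend to zero in probability. Fix $\eta>0$ and $A>0$, and put $\epsilon=An^{-2/(d-1)}$. Call a control $u$ *good* if:

1. it is at least $\eta$ from $\partial\mathcal X$;
2. $|\phi_j(u)-\phi_l(u)|>2\eta$ for all $j\ne l$;
3. for each $j$, some treated $t$ has $|t-u|\le\eta$ and $e(t,r_j,u)\le\epsilon$.

The limiting fraction violating condition 1 or 2 can be made arbitrarily small by taking $\eta$ small. This holds uniformly in the weights, by the Glivenko–Cantelli theorem for the atomless variables $D_{jl}$.

Given condition 1, any $t=u+a\theta_j(u)+z$ with $\eta/4\le a\le\eta/2$, $z\perp\theta_j(u)$ and $|z|^2\le\eta\epsilon/2$ serves in condition 3 for large $n$. So condition 3 fails with probability at most $k\exp(-A^{(d-1)/2}/K)$, where $K$ depends on $\eta$.

Choose $\eta$ small and then $A$ large. For large $n$, with probability at least $0.9$, there are at least $(\lambda-1)n/2$ free good controls.

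Let $u$ be one of them, with $u\in V_j$. By condition 2, the treated unit $t_i$ supplied by condition 3 is paired with $r_j$. Since $u$ is free, $e_i\le\epsilon$. Let $I=\{i:e_i\le\epsilon\}$, and let $B_i$ count the controls $u$ with $\min_je(t_i,r_j,u)\le\epsilon$. By the Cauchy–Schwarz inequality,

$$(\lambda-1)n/2\le\sum_{i\in I}B_i\le\Big(\#I\sum_iB_i^2\Big)^{1/2}.$$

Each set $\{u:e(t,r_j,u)\le\epsilon\}$ is an ellipsoid of bounded length and of width at most $K\sqrt\epsilon$. Hence $EB_i^2\le K$. By Markov's inequality, $\#I\ge n/K$ with probability at least $0.8$.

For a constant $a>0$, the part of such an ellipsoid within $a$ of $t$ has volume at most $Ka\epsilon^{(d-1)/2}$. So the expected number of $i\in I$ with $|t_i-c_i|\le a$ is at most $Kan$. Taking $a$ small shows that $n^{-1}\sum_i|t_i-c_i|\ge1/K$ with probability at least $0.7$.

Finally, $\phi=\min_j\phi_j$ is 1-Lipschitz, and

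$$\phi(t_i)-\phi(c_i)\ge|t_i-r(i)|-|c_i-r(i)|=|t_i-c_i|-e_i.$$

By (S13), the supremum of $n^{-1}\sum_i\{\mu(t_i)-\mu(c_i)\}$ over 1-Lipschitz $\mu$ does not tend to zero in probability. Up to additive constants, these functions have a finite net in the supremum norm at every precision. The average therefore fails to tend to zero in probability for some fixed $\mu$. Q.E.D.

### S2.5 Proof of Proposition 1

(a) Take a fine grid with $2\epsilon\le\delta$. With probability tending to one, every cube contains a treated unit and a control. Either that control is matched, or optimality gives the treated unit a control at least as close. Every point of the cube is thus within $2\epsilon$ of a matched control.

(b) Let $W$ be the Wasserstein-2 distance between the treated sample and the RCT copies. It is bounded away from zero with probability tending to one. By (2), every design has mean cost at least $\frac32W^2$.

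For the two-step design, spread $t_i$ to a uniform point $y$ as in S2.3. Map $y\in V_j$ to $(y+r_j)/2$. By Lemma S1, the image has density at most $2^d\le N/n$, and $r_j=r(i)$ except with probability $o_p(1)$. Then (S9) gives $H=o_p(1)$. So the minimum mean cost is $\frac32W^2+o_p(1)$.

In the treated-centered design, comparison with an assignment within grid cubes gives $n^{-1}\sum_i|t_i-c_i|^2=o_p(1)$. Its mean cost is therefore $2W^2+o_p(1)$.

For any design, let $D$ be the Wasserstein-2 distance between the treated units and the matched controls. By the triangle inequality, its mean cost is at least $W^2+(W-D)^2$. If the matched controls converge to $F$, then $D=o_p(1)$, and this bound is $2W^2-o_p(1)$. Q.E.D.
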